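# A One-Point Proof of the Facet Crossing Theorem for Strictly Convex Multi-Parametric Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tøndel, Johansen and Bemporad showed that the optimal active sets of two neighboring critical regions of a strictly convex multi-parametric quadratic program (mp-QP) differ in exactly the constraint that defines their common facet. The theorem assumes that the active constraints are linearly independent on the facet, that only one inequality of the first region defines the facet, and that no constraint is weakly active throughout that region. We prove it in a few lines from the optimality conditions at a single point. The proof needs no continuity theorem and no pivoting, and it treats entering and leaving constraints together. The same argument gives their lists of candidate active sets when the last two assumptions are dropped. When only linear independence fails, we prove their linear programming rule at relative interior points of the facet, provided that a ratio test has no tie. An example shows that a tie can make the rule fail.

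*Key words:* Parametric programming; Quadratic programming; Active sets; Predictive control

## 1 Introduction

In linear Model Predictive Control (MPC), the input is obtained from a quadratic program whose data depend on the current state. If the state is treated as a parameter, this program can be solved off-line, and the solution is affine on each of finitely many polyhedra called critical regions (Bemporad *et al.*, 2002). To list these regions efficiently one needs to know what lies across a given facet. In the non-degenerate case the answer is Theorem 2 of (Tøndel *et al.*, 2003): the constraint that defines the facet enters or leaves the active set, and nothing else changes. This rule underlies their algorithm and the later method of (Oberdieck *et al.*, 2017). In degenerate problems, adjacent regions need not even share a whole facet (Spjøtvold *et al.*, 2006).

We know of two ways to prove such a rule. The original proof first invokes continuity of the optimizer and of the multipliers, for which it refers to (Bemporad *et al.*, 2002) and (Fiacco, 1983). It then excludes three alternatives for an entering constraint, and leaves the case of a leaving constraint to the reader. The second way is to pivot. For one parameter, (Best, 1996) and (Bemporad and Tatarenko, 2026) solve the equations of the new active set and determine the sign of the pivot. For parametric complementarity problems in general position, (Columbano *et al.*, 2008) combine pivots with a theorem on the disjointness of complementary cones. Pivoting also constructs the neighbor, whose existence is a hypothesis of the theorem considered here.

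This paper gives a proof that never leaves one point of the facet. At that point the Karush-Kuhn-Tucker (KKT) conditions have a single solution, and its signs decide, for every constraint but one, whether the constraint belongs to the active set. So only two active sets are possible. One belongs to the given region, and the other must belong to its neighbor. This is the simplest proof we know. Its only inputs are the KKT conditions and the uniqueness of the minimizer of a strictly convex function.

The ingredients are not new. The idea that a second change in the active set would produce a second inequality on the same hyperplane comes from the original proof, which is the closest earlier work. Its continuity theorem also rests on uniqueness; our contribution is to show that uniqueness at one parameter value is already enough. Index sets lying between the strongly active and the active constraints are familiar in sensitivity analysis (Jittorntrum, 1984). Two complementary solutions are compared at one point in (Columbano *et al.*, 2008, Lemma 3.8). Our Definition 2 follows (Arnström and Axehill, 2024), whose Lemma 3 contains the idea of the easy direction of our Lemma 1, and who cite the original paper for the facet rule. No result of these papers is used in our proofs.

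## 2 The mp-QP Problem of Linear MPC

After elimination of the predicted states and a shift of variables, a linear MPC problem with a positive definite input weight takes the form

$$\min_z\ \tfrac12 z^THz\qquad\text{s.t.}\qquad Gz\le W+Sx. \tag{1}$$

Here $x\in\mathbb R^n$ is the parameter, $H=H^T\succ0$, and there are $q$ constraints. We allow arbitrary $G$, $W$ and $S$. Superscripts select rows. We write $\mathcal A\triangle\mathcal B$ for the set of indices that belong to exactly one of $\mathcal A$ and $\mathcal B$.

## 3 Background on Critical Regions

Whenever (1) is feasible, it has a unique minimizer $z^*(x)$. A vector $z$ is this minimizer if and only if, for some multiplier $\lambda$ and slack $s$, it satisfies the KKT conditions (Nocedal and Wright, 2006)

$$Hz+G^T\lambda=0,\qquad s=W+Sx-Gz, \tag{2}$$

$$\lambda\ge0,\qquad s\ge0,\qquad \lambda^is^i=0,\quad i=1,\dots,q. \tag{3}$$

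**Definition 1** *For a solution of (2)–(3), constraint $i$ is **active** if $s^i=0$, and **weakly active** if $s^i=\lambda^i=0$. The set of active constraints is denoted by $\mathcal A^*(x)$. The linear independence constraint qualification (**LICQ**) holds at $x$ if the rows $G^i$, $i\in\mathcal A^*(x)$, are linearly independent.*

**Definition 2** *For $\mathcal A\subseteq\{1,\dots,q\}$, let $CR(\mathcal A)$ be the set of $x$ for which (2)–(3) have a solution with*

$$s^i=0\ \text{ for } i\in\mathcal A,\qquad \lambda^i=0\ \text{ for } i\notin\mathcal A. \tag{4}$$

*If $\mathcal A=\mathcal A^*(x)$ for some $x$, we call $CR(\mathcal A)$ a **critical region** and $\mathcal A$ its **optimal active set**.*

From now on, fix an optimal active set $\mathcal A$ for which $G^{\mathcal A}$ has full row rank, and write $CR_0=CR(\mathcal A)$. For every $x$, the linear equations (2) and (4) have one solution $(z_0(x),\lambda_0(x),s_0(x))$. It is affine in $x$, and is determined by

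$$\lambda_0^{\mathcal A}(x)=-\big(G^{\mathcal A}H^{-1}(G^{\mathcal A})^T\big)^{-1}(W^{\mathcal A}+S^{\mathcal A}x).$$

Only the sign conditions in (3) remain, so

$$CR_0=\{x\mid d^i(x)\ge0,\ i=1,\dots,q\},\qquad d^i=\begin{cases}\lambda_0^i,& i\in\mathcal A,\\ s_0^i,& i\notin\mathcal A.\end{cases} \tag{5}$$

This is the description (12)–(13) of (Tøndel *et al.*, 2003), without the rows that read $0\le0$. For $x\in CR_0$, the equation $d^i(x)=0$ says that constraint $i$ is weakly active. Each $s_0^i$ with $i\notin\mathcal A$ is positive somewhere in $CR_0$, and hence throughout its interior. Thus $\mathcal A^*(x)=\mathcal A$ on that interior.

## 4 Characterization of Neighboring Regions

**Definition 3** *Two full-dimensional critical regions are **neighbors** if they lie on opposite sides of a hyperplane $\mathcal H$ and have a common facet $\mathcal F\subseteq\mathcal H$. Inequality $i$ of (5) **defines** $\mathcal H$ if $\mathcal H=\{x\mid d^i(x)=0\}$. It is of **Type I** if $i\notin\mathcal A$, and of **Type II** if $i\in\mathcal A$.*

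We first list all the sets $CR(\mathcal B)$ that contain a given point.

**Lemma 1** *Suppose that LICQ holds at $\bar x\in CR_0$, and let $\mathcal J=\{i\mid d^i(\bar x)=0\}$. Then $\bar x\in CR(\mathcal B)$ if and only if $\mathcal A\triangle\mathcal B\subseteq\mathcal J$.*

**Proof:** All solutions of (2)–(3) at $\bar x$ have the same $z$, and hence the same $s$. They also have the same $\lambda$, because $\lambda$ vanishes outside $\mathcal A^*(\bar x)$ and $G^T\lambda=-Hz$ has only one such solution under LICQ. By (4), therefore, $\bar x\in CR(\mathcal B)$ means that $\mathcal B$ contains every $i$ with $\lambda_0^i(\bar x)>0$ and no $i$ with $s_0^i(\bar x)>0$. By (5), the former are the indices in $\mathcal A\setminus\mathcal J$, and the latter are those outside $\mathcal A\cup\mathcal J$. □

**Theorem 1** (Tøndel *et al.*, 2003, Theorem 2) *Let $CR_1$ be a neighbor of $CR_0$, with optimal active set $\mathcal B$ and common facet $\mathcal F\subseteq\mathcal H$. Assume that*

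*(a) LICQ holds on $\mathcal F$;*

*(b) no constraint is weakly active at every point of $CR_0$;*

*(c) exactly one inequality of (5), say inequality $j$, defines $\mathcal H$.*

*Then:*

**Type I** *If $j\notin\mathcal A$, then $\mathcal B=\mathcal A\cup\{j\}$.*

**Type II** *If $j\in\mathcal A$, then $\mathcal B=\mathcal A\setminus\{j\}$.*

**Proof:** Take $\bar x$ in the relative interior of $\mathcal F$. If $d^i(\bar x)=0$, then the affine function $d^i$, being nonnegative on $\mathcal F$, vanishes on $\mathcal F$ and hence on $\mathcal H$. It is not identically zero by (b), so it defines $\mathcal H$, and $i=j$ by (c).

Since $\bar x\in CR(\mathcal B)$, Lemma 1 gives $\mathcal A\triangle\mathcal B\subseteq\{j\}$. The two regions are different, so $\mathcal A\triangle\mathcal B=\{j\}$. □

The proof uses only one relative interior point of $\mathcal F$. It is enough that LICQ holds at this point and that the point belongs to $CR_1$.

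Assumption (c) is the minimality assumption of the original theorem, imposed here only at the facet being crossed. Tøndel *et al.* use minimality to exclude coincident hyperplanes, and treat coincidence separately in their Corollary 1. The following example shows that it has to be read in this way.

**Example 1.** Minimize $\frac12(z_1^2+z_2^2)$ subject to $z_1\le x$ and $z_2\le x+c$, where $c\ge0$ is fixed. LICQ holds everywhere. For $c>0$ the critical regions are $[0,\infty)$, $[-c,0]$ and $(-\infty,-c]$. Their optimal active sets are $\emptyset$, $\{1\}$ and $\{1,2\}$, in agreement with Theorem 1.

For $c=0$ and $\mathcal A=\emptyset$ we have $d^1=d^2=x$, and both constraints enter at $x=0$. Thus (c) cannot be replaced by deleting one copy of a repeated inequality. □

## 5 Degenerate Facets

This section is not needed for Theorem 1. It shows what the argument gives when the assumptions are dropped, beginning with (b) and (c).

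**Corollary 1** *In the setting of Theorem 1, assume only (a). Let $\mathcal I$ index the inequalities that define $\mathcal H$, and let $\mathcal Z$ index the constraints that are weakly active throughout $CR_0$. Then $\mathcal A\triangle\mathcal B$ is contained in $\mathcal I\cup\mathcal Z$ and contains an element of $\mathcal I$.*

**Proof:** At a relative interior point of $\mathcal F$, each vanishing $d^i$ either defines $\mathcal H$ or is identically zero. Hence $\mathcal J=\mathcal I\cup\mathcal Z$, and Lemma 1 gives the inclusion. Suppose that $\mathcal A\triangle\mathcal B\subseteq\mathcal Z$. Then $(z_0,\lambda_0,s_0)$ also satisfies (4) for $\mathcal B$ throughout $CR_0$, so $CR_0\subseteq CR_1$. This is impossible for neighbors. □

The case $\mathcal Z=\emptyset$ is Corollary 1 of (Tøndel *et al.*, 2003). The case in which $\mathcal I$ and $\mathcal Z$ each have one element is their Theorem 5.

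Now keep (b) and (c), and drop (a). The first paragraph of the proof of Theorem 1 did not use LICQ. It shows that $\mathcal A^*(\bar x)=\mathcal A\cup\{j\}$ at every relative interior point $\bar x$ of the facet. LICQ can therefore fail there only if $j\notin\mathcal A$ and $G^j=\alpha G^{\mathcal A}$ for a row vector $\alpha=(\alpha_i)_{i\in\mathcal A}$.

For this case, Theorem 4 of (Tøndel *et al.*, 2003) maximizes $\lambda^j$ over all multipliers at a point of the facet, and takes the support of the maximizer as the new active set. This linear program (LP) amounts to the ratio test of (Best, 1996); see also (Bemporad and Tatarenko, 2026, Lemmas 3.4 and 3.5). We justify it at relative interior points, with a qualification concerning ties.

**Theorem 2** *Let $CR_0$ be full-dimensional, and let $\mathcal F$ be a facet for which (b) and (c) hold, with $j\notin\mathcal A$ and $G^j=\alpha G^{\mathcal A}$. Take $\bar x$ in the relative interior of $\mathcal F$, and consider the LP of maximizing $\lambda^j$ over all multipliers at $\bar x$.*

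*(i) If $\alpha\le0$, the LP is unbounded, and (1) is infeasible at every parameter $y$ with $d^j(y)<0$.*

*(ii) Otherwise, let $\mathcal T$ be the set of indices attaining*

$$t^*=\min\{\lambda_0^i(\bar x)/\alpha_i\mid i\in\mathcal A,\ \alpha_i>0\}.$$

*The LP has a unique solution, with support $(\mathcal A\cup\{j\})\setminus\mathcal T$. If $CR(\mathcal B)$ contains $\bar x$ and a point $y$ with $d^j(y)<0$, as any neighbor across $\mathcal F$ does, then*

$$\mathcal B=(\mathcal A\cup\{j\})\setminus\mathcal T'\qquad\text{for some nonempty }\mathcal T'\subseteq\mathcal T.$$

*In particular, if $\mathcal T$ has one element, then $\mathcal B$ is the support of the LP solution.*

**Proof:** We have $\mathcal A^*(\bar x)=\mathcal A\cup\{j\}$ and $\lambda_0^{\mathcal A}(\bar x)>0$. Since $G^{\mathcal A}$ has full row rank, the multipliers at $\bar x$ are the vectors with

$$\lambda^j=t,\qquad \lambda^{\mathcal A}=\lambda_0^{\mathcal A}(\bar x)-t\alpha^T \tag{6}$$

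and all other entries zero. Here $t$ ranges over $[0,\infty)$ in case (i), and over $[0,t^*]$ in case (ii), where $t^*>0$. This proves the statements about the LP.

For any $y$ and $z$, the slack $s=W+Sy-Gz$ satisfies

$$s^j-\alpha s^{\mathcal A}=d^j(y),$$

because the left side does not depend on $z$ and equals $d^j(y)$ at $z=z_0(y)$. If $d^j(y)<0$ and $z$ is feasible, then some $i\in\mathcal A$ must have $\alpha_i>0$ and $s^i>0$. This proves (i).

In case (ii), take $z=z^*(y)$. Since $y\in CR(\mathcal B)$, the index $i$ just found is not in $\mathcal B$. Since $\bar x\in CR(\mathcal B)$, we have $\mathcal B\subseteq\mathcal A\cup\{j\}$, and one of the multipliers (6) vanishes outside $\mathcal B$. Its $i$th entry is zero, which forces $t=t^*$ and $i\in\mathcal T$. Thus $\mathcal B$ contains $(\mathcal A\cup\{j\})\setminus\mathcal T$ and omits an element of $\mathcal T$. □

**Example 2.** The last conclusion can fail when there is a tie. Minimize $\frac12(z_1^2+z_2^2)$ subject to

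$$z_1\le-1+3x,\qquad z_2\le-1,\qquad z_1+z_2\le-2+4x.$$

For $\mathcal A=\{1,2\}$ we find $(d^1,d^2,d^3)=(1-3x,\,1,\,x)$, so $CR_0=[0,\frac13]$. At the facet $\bar x=0$, assumptions (b) and (c) hold with $j=3$ and $\alpha=(1,1)$. Both ratios equal $1$, and the LP solution is $(0,0,1)$, with support $\{3\}$.

For $x<0$, however, the KKT conditions are solved by

$$z=(-1+3x,\,-1+x),\qquad \lambda=(-2x,\,0,\,1-x),\qquad s=(0,\,-x,\,0).$$

The neighbor $(-\infty,0]$ therefore has optimal active set $\{1,3\}$. So the LP rule of (Tøndel *et al.*, 2003) needs an additional hypothesis, such as the absence of ties. For one parameter, ties can be resolved by an auxiliary quadratic program (Wang, 2004). □

## 6 Conclusions

Under LICQ, the index sets whose regions contain a given parameter differ only in the constraints that are weakly active there. At a relative interior point of a non-degenerate facet there is one such constraint, and the facet crossing theorem follows. The same inspection of one point narrows down the neighbor when hyperplanes coincide or constraints are weakly active throughout a region. When only LICQ fails, it identifies the neighbor provided that the ratio test has no tie.

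## References

Arnström, D. and D. Axehill (2024). A high-performant multi-parametric quadratic programming solver. arXiv:2404.05511.

Bemporad, A., M. Morari, V. Dua and E.N. Pistikopoulos (2002). The explicit linear quadratic regulator for constrained systems. *Automatica* **38**(1), 3–20.

Bemporad, A. and T. Tatarenko (2026). A parametric active-set algorithm for solving monotone generalized Nash equilibrium problems. arXiv:2611.18351.

Best, M.J. (1996). An algorithm for the solution of the parametric quadratic programming problem. In: *Applied Mathematics and Parallel Computing*. Physica-Verlag, Heidelberg. pp. 57–76.

Columbano, S., K. Fukuda and C.N. Jones (2008). An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices. arXiv:0807.2318.

Fiacco, A.V. (1983). *Introduction to Sensitivity and Stability Analysis in Nonlinear Programming*. Academic Press.

Jittorntrum, K. (1984). Solution point differentiability without strict complementarity in nonlinear programming. *Mathematical Programming Study* **21**, 127–138.

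Nocedal, J. and S.J. Wright (2006). *Numerical Optimization*. Second ed. Springer.

Oberdieck, R., N.A. Diangelakis and E.N. Pistikopoulos (2017). Explicit model predictive control: A connected-graph approach. *Automatica* **76**, 103–112.

Spjøtvold, J., E.C. Kerrigan, C.N. Jones, P. Tøndel and T.A. Johansen (2006). On the facet-to-facet property of solutions to convex parametric quadratic programs. *Automatica* **42**(12), 2209–2214.

Tøndel, P., T.A. Johansen and A. Bemporad (2003). An algorithm for multi-parametric quadratic programming and explicit MPC solutions. *Automatica* **39**(3), 489–497. Statements and numbering are cited from the authors' manuscript.

Wang, X. (2004). *Resolution of Ties in Parametric Quadratic Programming*. Thesis, University of Waterloo.
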